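\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcounter{algo}[section]
\renewcommand{\thealgo}{\thesection.\arabic{algo}}
\newcommand{\algo}[3]{\refstepcounter{algo}\label{#1}\begin{center}
\fbox{\parbox{0.95\textwidth}{{\bf Algorithm \thealgo: #2}\\[1ex] #3}}\end{center}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\bD}[1]{\overline{\nabla^{#1} f}}
\newcommand{\barDT}{\overline{\Delta T}}
\newcommand{\heps}{\widehat{\epsilon}}
\newcommand{\al}[1]{{\small\sf #1}}

\title{Approaching the Noise Level without Randomization:\\
Evaluation Complexity for Minimizers of Order Two and Above}
\author{Claude}
\date{Autonomous unpublished manuscript}

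\begin{document}
\maketitle

\begin{abstract}
If derivatives carry an intrinsic error $\vartheta_d$, existing complexity bounds for deterministic
methods guarantee second-order optimality only down to a tolerance of order $\sqrt{\vartheta_d}$.
A deterministic regularization method is described which reaches the tolerance
$\calO(\vartheta_d\log(1/\vartheta_d))$ and retains the evaluation bounds of the noiseless case.
It uses no function values, and the point it returns satisfies optimality guarantees of all orders up
to any given $q\ge2$. The logarithm is shown to be nearly unavoidable: with noisy gradients and
Hessians, no deterministic method of polynomial complexity can guarantee a tolerance below a constant
times $\vartheta_d\log(1/\vartheta_d)/\log\log(1/\vartheta_d)$. Reaching a fixed multiple of
$\vartheta_d$, which a randomized method does at polynomial cost, takes exponentially many evaluations.
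\end{abstract}

\section{Introduction}

How close to the noise level can a deterministic minimization method bring its optimality measures?
At order one, the gradient method gives the answer: if gradients are known to within $\vartheta_d$, it
finds a point whose gradient has norm $\calO(\vartheta_d)$. Hessians known to within $\vartheta_d$
would likewise allow one to \emph{recognize} a point with no curvature below $-\calO(\vartheta_d)$.
Can such a point also be \emph{found} at a reasonable cost?

Our starting point is the analysis of Bellavia, Gurioli, Morini and Toint \cite{BGMT21}. Let
$\vartheta_f$ and $\vartheta_d$ be the noise levels in the objective and in its derivatives, and let
$\epsilon_{\min}$ be the smallest of the tolerances requested for orders $1$ to $q$. Their Theorem~3.12
states that a noise-aware trust-region method stops after
$\calO(\min[\vartheta_f^{-1},(\vartheta_d\epsilon_{\min})^{-1},\epsilon_{\min}^{-(q+1)}])$ evaluations,
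logarithmic terms aside. They observe that, in the worst case, the requested accuracy can only be
expected if
\begin{equation}\label{old}
\epsilon_{\min}\gtrsim\max\big[\vartheta_f^{1/(q+1)},\,\vartheta_d^{1/q}\big].
\end{equation}
Otherwise the method may stop with a noise-dependent bound at some order $j$, possibly $j=1$, and no
information on the orders above $j$. Random errors are treated in \cite{BGMT22}. The second-order
trust-region analysis of Cao, Berahas and Scheinberg \cite{CBS} again requires the tolerance to exceed
the cube root of the function noise and the square root of the gradient noise. These roots have a
simple cause. A step along a direction of curvature $-\epsilon$ has length about $\epsilon$ and gains
about $\epsilon^3$, while the gradient error may cost $\vartheta_d\epsilon$. Thus the sign of the step
cannot be chosen reliably from the gradient when $\epsilon^2\ll\vartheta_d$. Choosing it by comparing
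two function values, as in \cite{BBD26}, brings in $\vartheta_f$ instead.

The difficulty disappears if the sign is drawn at random \cite{Arje20,LiWright}. In particular, Li and
Wright \cite{LiWright} tolerate gradient and Hessian errors proportional to the tolerances $\epsilon_1$
and $\epsilon_2$, with an expected cost of $\calO(\epsilon_1^{-2}+\epsilon_2^{-3})$ evaluations. We
determine here, up to a factor $\log\log(1/\vartheta_d)$, how much of this tolerance to noise survives
without randomization.

\medskip\noindent{\bf Contributions.}
Theorem~\ref{th:upper} shows that a deterministic method achieves, at a single point, any tolerances
satisfying
\begin{equation}\label{new}
\epsilon_1\gtrsim\vartheta_d,\qquad \epsilon_2\gtrsim\vartheta_d\log(1/\vartheta_d),\qquad
\epsilon_j\gtrsim\vartheta_d^{1/j}\quad(3\le j\le q),
\end{equation}
irrespective of $\vartheta_f$, and that it delivers these levels if smaller ones are requested. Its cost
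does not depend on the dimension, and is $\calO(\epsilon_1^{-3/2}+\epsilon_2^{-3})$ evaluations for
$q=2$. The main novelty is the second condition in \eqref{new}. Theorem~\ref{th:lower} shows, for $q=2$,
that every deterministic method needs more than $\exp(\vartheta_d^{-c/\Gamma})$ evaluations to reach the
tolerance $\Gamma\vartheta_d$, whenever $1\le\Gamma\le c\log(1/\vartheta_d)/\log\log(1/\vartheta_d)$.
Here $c>0$ is an absolute constant.

Several of our tools are borrowed. Regularized Taylor models come from \cite{NP06,BGMST17}, and are used
without function values in \cite{GJT}. Gradient differences are obtained by integrating Hessians in
\cite{Arje20}; see \cite{SB26} for biased and higher-order derivatives. Building estimates along a binary
tree is a device from differential privacy \cite{DNPR10}, applied to stochastic gradients in
\cite{Arora23,Chen26}. Proximal terms with several centres appear in \cite{AZ18}. What we add is a
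combination of a binary tree and matching proximal terms which absorbs worst-case errors. The lower bound
uses a resisting oracle \cite{NY83} and coordinates that become relevant one after another
\cite{CDHS20}, but we know of no precedent for its construction.

Our method minimizes its models globally. For $q=2$ this is the tractable subproblem of \cite{NP06}. For
$q>2$ it is an idealization, as are the high-order subproblems of \cite{BGMT21}, and only evaluations
are counted.

\medskip\noindent{\bf Outline.}
Section~\ref{s:setting} fixes the noise model and the optimality measures. The algorithm is built and
analyzed in Section~\ref{s:alg}, and the lower bound is established in Section~\ref{s:lower}.
Section~\ref{s:concl} lists some open questions.

\medskip\noindent{\bf Basic notations.}
We write $\|\cdot\|$ for the Euclidean norm and the tensor norms it induces, $S[v]^\ell$ for the tensor
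$S$ applied to $\ell$ copies of $v$, and $\lambda_{\min}[H]$ for the smallest eigenvalue of a symmetric
matrix $H$. The symbol $\preceq$ denotes the semidefinite order and $\log$ the natural logarithm.
Expressions of the form $\vartheta_d\log(\cdot/\vartheta_d)$ are zero if $\vartheta_d=0$.

\section{Noisy Derivatives and Approximate Minimizers}\label{s:setting}

We wish to minimize $f:\R^n\to\R$, starting from $x_0$, under the following assumptions.

\medskip\noindent{\bf AS.1:} $f$ has continuous derivatives up to order $q\ge2$.

\noindent{\bf AS.2:} $\nabla^1f,\dots,\nabla^qf$ are Lipschitz continuous on $\R^n$ with constant $L_f$.

\noindent{\bf AS.3:} $f(x)\ge\flow$ for all $x\in\R^n$.

\noindent{\bf AS.4:} for a known $\vartheta_d\in[0,\frac13]$, an \emph{evaluation} at $x$ with requested
accuracy $\zeta>\vartheta_d$ returns symmetric tensors $\bD{\ell}(x)$ such that
$\|\bD{\ell}(x)-\nabla^\ell f(x)\|\le\zeta$ for $\ell=1,\dots,q$.

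\medskip\noindent
Nothing else is assumed about the errors, which may be chosen by an adversary. For $j\le q$, define the
Taylor expansion, its decrement and the optimality measure by
\[
T_{f,j}(x,s)=f(x)+\sum_{\ell=1}^j\frac{\nabla^\ell f(x)[s]^\ell}{\ell!},\qquad
\Delta T_{f,j}(x,s)=f(x)-T_{f,j}(x,s),\qquad
\phi_{f,j}^\delta(x)=\max_{\|d\|\le\delta}\Delta T_{f,j}(x,d).
\]
A point $x$ is a $q$-th order $(\epsilon,\delta)$-approximate minimizer \cite{CGT20,GT21} if
\begin{equation}\label{approxmin}
\phi_{f,j}^{\delta_j}(x)\le\epsilon_j\frac{\delta_j^j}{j!}\qquad(j=1,\dots,q)
\end{equation}
for radii $\delta_j\in(0,1]$. In \cite{BGMT21} all the radii are equal; our result covers both
conventions. At the first two orders, $\phi_{f,1}^\delta(x)=\delta\|\nabla f(x)\|$ and
\begin{equation}\label{phi2}
0\le\phi_{f,2}^\delta(x)-\tfrac12\delta^2\max\big[0,-\lambda_{\min}[\nabla^2f(x)]\big]
\le\delta\|\nabla f(x)\|,
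\end{equation}
so that \eqref{approxmin} implies $\|\nabla f(x)\|\le\epsilon_1$ and
$\lambda_{\min}[\nabla^2f(x)]\ge-\epsilon_2$, whatever the radii.

We will use the standard consequence of AS.2 that, for $0\le i\le j$ and $1\le j\le q$,
\begin{equation}\label{taylor}
\|\nabla^if(x+s)-\nabla_s^iT_{f,j}(x,s)\|\le\frac{L_f}{(j+1-i)!}\|s\|^{j+1-i}.
\end{equation}
The decrement formed with the inexact tensors is denoted by $\barDT_{f,j}$. By AS.4,
\begin{equation}\label{decerr}
|\barDT_{f,j}(x,d)-\Delta T_{f,j}(x,d)|\le2\zeta\|d\|\qquad\mbox{for }\|d\|\le1.
\end{equation}

\section{A Regularization Algorithm with Transported Gradients}\label{s:alg}

A gradient error that stays the same over many steps does little harm, since its total effect is its
inner product with the net displacement. Our algorithm therefore reads the gradient only at the beginning
of a \emph{cycle} of steps, and then transports it to later iterates using derivatives of order two and
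above. Transport creates new errors. We organize it so that each estimate inherits only logarithmically
many of them, and we offset each one by a proximal term.

\subsection{Choosing the working accuracies}

Let tolerances $\epsilon\in(0,1]^q$ be given, and set
\[
\kappa=2^{q-1}(q+28)+37,\qquad \gamma=\frac1{2(\kappa+2)\,q!}.
\]
Given a regularization parameter $\sigma\ge1$, we define
\begin{equation}\label{params}
\begin{aligned}
\beta&=\max\Big[\gamma\epsilon_2,\ \vartheta_d\Big(3+2\log_2\frac{\sigma}{\vartheta_d}\Big)\Big],&
\alpha&=\max\Big[3\vartheta_d,\ \min\Big[\gamma\epsilon_1,\ \beta,\
  \min_{3\le j\le q}\sigma\Big(\frac{\gamma\epsilon_j}{\sigma}\Big)^j\Big]\Big],\\
r&=\min\Big[\Big(\frac\alpha\sigma\Big)^{\frac1q},\Big(\frac\beta\sigma\Big)^{\frac1{q-1}}\Big],&
\mu&=\sigma r^{q-1},\qquad m=\Big\lceil\log_2\frac2{r^2}\Big\rceil,\qquad
\zeta=\min\Big[\alpha,\frac\mu m\Big].
\end{aligned}
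\end{equation}
Minima and maxima over $3\le j\le q$ are omitted when $q=2$. The numbers $\alpha$ and $\mu$ are working
tolerances for the gradient and the curvature, and $r$ separates short steps from long ones. All
evaluations are made with accuracy $\zeta$, and we first check that this is permitted.

\begin{lemma}\label{l:params}
We have that $\zeta>\vartheta_d$, $m\ge1$, and
\begin{equation}\label{rels}
r\le1,\qquad \mu r=\sigma r^q\le\alpha\le\min[1,\beta],\qquad \zeta\le\alpha,\qquad
m\zeta\le\mu\le\min[\beta,\sigma].
\end{equation}
\end{lemma}

\begin{proof}
Since $3\vartheta_d\le\min[1,\beta]$, we have $\alpha\le\min[1,\beta]$. Hence $r\le1$ and $m\ge1$, and
\eqref{rels} follows from \eqref{params}. Clearly $\alpha>\vartheta_d$ and $\mu>0$, so it remains to show
that $\mu>m\vartheta_d$ when $\vartheta_d>0$. Note that $m<3+2\log_2(1/r)\le3/r$. If
$r=(\alpha/\sigma)^{1/q}$, then $\mu=\alpha/r\ge3\vartheta_d/r>m\vartheta_d$. Otherwise $\mu=\beta$ and
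$r\ge r^{q-1}=\beta/\sigma\ge\vartheta_d/\sigma$, so that
$m\vartheta_d<\vartheta_d(3+2\log_2(\sigma/\vartheta_d))\le\mu$.
\end{proof}

\subsection{Testing for termination}

We say that $x$ \emph{passes the test} if the tensors returned by an evaluation at $x$ satisfy
\begin{gather}
\|\bD{1}(x)\|\le\kappa\alpha,\qquad\lambda_{\min}[\bD{2}(x)]\ge-\kappa\mu,\label{test12}\\
\barDT_{f,j}(x,d)\le\kappa\big(\alpha\|d\|+\sigma\|d\|^{j+1}\big)
\quad\mbox{for all }\|d\|\le1\mbox{ and }3\le j\le q.\label{test3}
\end{gather}
The resulting guarantee is valid even if $\sigma$ underestimates $L_f$.

\begin{lemma}\label{l:test}
Suppose that $x$ passes the test, and let $\delta_i=(\alpha/\sigma)^{1/i}$ for $3\le i\le q$. Then
\[
\phi_{f,1}^1(x)\le(\kappa+1)\alpha,\qquad \phi_{f,2}^1(x)\le\tfrac32(\kappa+1)\beta,\qquad
\phi_{f,j}^{\delta_i}(x)\le\frac{\sigma\delta_i}{\gamma}\,\frac{\delta_i^j}{j!}
\quad(3\le i\le q,\ 1\le j\le i).
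\]
\end{lemma}

\begin{proof}
For any $\delta\in(0,1]$, we deduce from \eqref{phi2}, \eqref{decerr} and \eqref{rels} that
\[
\phi_{f,1}^\delta(x)\le(\kappa+1)\alpha\delta,\quad
\phi_{f,2}^\delta(x)\le(\kappa+1)(\alpha\delta+\tfrac12\mu\delta^2),\quad
\phi_{f,j}^\delta(x)\le(\kappa+2)(\alpha\delta+\sigma\delta^{j+1})\ \ (j\ge3).
\]
Taking $\delta=1$ gives the first two claims, since $\alpha,\mu\le\beta$. For $\delta=\delta_i\le1$ and
$j\le i$, we have $\alpha\le\sigma\delta^j$ and $\mu\le\sigma(\alpha/\sigma)^{(q-1)/q}\le\sigma\delta$.
Each of the three bounds is then at most
$2(\kappa+2)\sigma\delta^{j+1}\le\sigma\delta^{j+1}/(\gamma j!)$.
\end{proof}

\subsection{Transporting the gradient}

The next procedure estimates $\nabla f(b)-\nabla f(a)$ without using any gradient.

\algo{a:transport}{\al{TRANSPORT}$(a,b,h)$}{
If $a=b$, return $0$. Otherwise set $J=\lceil\|b-a\|/h\rceil$ and $d=(b-a)/J$, evaluate the derivatives
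at $a,a+d,\dots,a+(J-1)d$, and return
\[
\sum_{p=0}^{J-1}\sum_{\ell=2}^q\frac1{(\ell-1)!}\,\bD{\ell}(a+pd)[d]^{\ell-1}.
\]}

\begin{lemma}\label{l:transport}
If $\sigma\ge L_f$ and $0<h\le1$, the vector returned by \al{TRANSPORT}$(a,b,h)$ differs from
$\nabla f(b)-\nabla f(a)$ by at most $(2\zeta+\sigma h^{q-1})\|b-a\|$ in norm.
\end{lemma}

\begin{proof}
Since $\|d\|\le h\le1$, AS.4 and \eqref{taylor} show that the $p$-th inner sum differs from
$\nabla f(a+(p+1)d)-\nabla f(a+pd)$ by at most
$(e-1)\zeta\|d\|+\sigma\|d\|^q\le(2\zeta+\sigma h^{q-1})\|d\|$. It suffices to sum over $p$.
\end{proof}

\subsection{Computing a cycle of steps}

Write $[k]_i=2^i\lfloor k/2^i\rfloor$, so that $[k]_0=k$, and $[k]_m=0$ for $k<2^m$. We attach to the
\emph{levels} $i=0,\dots,m$ the weights
\[
\mu_i=2\zeta+2^{-i/4}\mu\quad(i<m),\qquad\mu_m=\mu.
\]
Because $\sum_{i\ge0}2^{-i/4}<7$ and $m\zeta\le\mu$,
\begin{equation}\label{mubar}
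\overline\mu:=\sum_{i=0}^m\mu_i\le10\mu.
\end{equation}
This inequality is the reason for the logarithm in \eqref{new}.

\algo{a:cycle}{\al{CYCLE}$(y_0)$}{
The inexact derivatives at $y_0$ are given. Set $g_0=\bD{1}(y_0)$ and $k=0$.
\begin{description}
\item[Step 1: Step computation.] Set $w_k=2\sum_{i=0}^m\mu_i(y_k-y_{[k]_i})$, compute a global minimizer
$s_k$ of
\[
M_k(s)=(g_k+w_k)^Ts+\sum_{\ell=2}^q\frac{\bD{\ell}(y_k)[s]^\ell}{\ell!}+11\mu\|s\|^2+\sigma\|s\|^{q+1},
\]
and set $y_{k+1}=y_k+s_k$.
\item[Step 2: End of the cycle.] If $\|s_k\|\le r$ or $k+1=2^m$, set $K=k+1$ and return $y_K$.
\item[Step 3: Transport.] Increment $k$ by one. Let $2^i$ be the largest power of two dividing $k$, and
set
\[
g_k=g_{k-2^i}+\mbox{\al{TRANSPORT}}(y_{k-2^i},\,y_k,\,2^{-i/4}r).
\]
Evaluate the derivatives at $y_k$ and go to Step 1.
\end{description}}

To analyze a cycle, we split the indices $0,\dots,K-1$ at each level $i$ into the blocks
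$\{k: [k]_i=b2^i\}$, $b=0,1,\dots$. Let $X_{i,b}$ be the sum of the steps $s_k$ over block $b$ of level
$i$, and define
\[
V_i=\sum_b\|X_{i,b}\|^2,\qquad W=\sum_{i=0}^m\mu_iV_i,\qquad e_k=g_k-\nabla f(y_k).
\]
For $k<K$, we have
\begin{equation}\label{esplit}
e_k=e_0+\sum_{i=0}^{m-1}\big(e_{[k]_i}-e_{[k]_{i+1}}\big).
\end{equation}
Suppose that $k$ lies in block $b$ of level $i<m$. If $b$ is even, the $i$-th term of this sum vanishes.
If $b$ is odd, it is the error of the transport from $y_{(b-1)2^i}$ to $y_{b2^i}$, which is the same for
all $k$ in the block. When $\sigma\ge L_f$, Lemma~\ref{l:transport} and the bound
$\sigma(2^{-i/4}r)^{q-1}\le2^{-i/4}\mu$ then give
\begin{equation}\label{elevel}
\|e_{[k]_i}-e_{[k]_{i+1}}\|\le\mu_i\|X_{i,b-1}\|\qquad(b\mbox{ odd}).
\end{equation}
Individual steps may increase $f$, but their total effect is under control.

\begin{lemma}\label{l:decrease}
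If $\sigma\ge L_f$, then
\begin{equation}\label{decrease}
f(y_0)-f(y_K)\ge\frac W2-\frac{\zeta^2}{2\mu}.
\end{equation}
\end{lemma}

\begin{proof}
For $t\ge0$, we have $\sum_{\ell=2}^qt^\ell/\ell!\le\frac34(t^2+t^{q+1})$. Using \eqref{taylor}, AS.4 and
$\zeta\le\mu\le\sigma$, we obtain
\begin{align*}
f(y_{k+1})-f(y_k)
&\le(g_k-e_k)^Ts_k+\sum_{\ell=2}^q\frac{\bD{\ell}(y_k)[s_k]^\ell}{\ell!}
  +\mu\|s_k\|^2+\sigma\|s_k\|^{q+1}\\
&=M_k(s_k)-e_k^Ts_k-w_k^Ts_k-10\mu\|s_k\|^2.
\end{align*}
Since $M_k(s_k)\le M_k(0)=0$, this and \eqref{mubar} imply that
\begin{equation}\label{sumdec}
f(y_0)-f(y_K)\ge\sum_{k<K}\big(w_k^Ts_k+\overline\mu\|s_k\|^2\big)+\sum_{k<K}e_k^Ts_k.
\end{equation}
Summing the identity
$\|y_{k+1}-y_{[k]_i}\|^2-\|y_k-y_{[k]_i}\|^2=2(y_k-y_{[k]_i})^Ts_k+\|s_k\|^2$ over $k<K$ yields $V_i$ on
the left. The first sum in \eqref{sumdec} is therefore equal to $W$. For the second, we insert
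\eqref{esplit}, group the steps by blocks and use \eqref{elevel} to find that
\[
\Big|\sum_{k<K}e_k^Ts_k\Big|
\le\zeta\|X_{m,0}\|+\sum_{i<m}\mu_i\sum_{b\ {\rm odd}}\|X_{i,b-1}\|\,\|X_{i,b}\|
\le\frac{\zeta^2}{2\mu}+\frac\mu2V_m+\sum_{i<m}\frac{\mu_i}2V_i=\frac{\zeta^2}{2\mu}+\frac W2.\qedhere
\]
\end{proof}

The right-hand side of \eqref{decrease} is useful only if $W$ is large enough. This turns out to be the
case unless the cycle has solved the problem.

\begin{lemma}\label{l:progress}
If $\sigma\ge L_f$ and $y_K$ does not pass the test, then $W\ge2\max[\zeta^2/\mu,\ \mu r^2]$.
\end{lemma}

\begin{proof}
Let $k=K-1$ and $s=s_k$. If $\|s\|>r$, the cycle consists of $2^m$ steps longer than $r$. Then
$W\ge\mu_0V_0\ge\mu2^mr^2\ge2\mu$, and the conclusion follows from \eqref{rels}. It also follows from
\eqref{rels} if $W\ge2\alpha^2/\mu$. We thus assume that $\|s\|\le r$ and $W<2\alpha^2/\mu$, and show
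that $y_K$ passes the test.

The Cauchy--Schwarz inequality gives
$\sum_i\mu_i\sqrt{V_i}\le\sqrt{\overline\mu W}\le\sqrt{20}\,\alpha$. By \eqref{esplit} and
\eqref{elevel}, $\|e_k\|\le\zeta+\sqrt{20}\,\alpha$. Since $y_K-y_{[k]_i}$ is the displacement of the
last block of level $i$, we have $\|y_k-y_{[k]_i}\|\le\sqrt{V_i}+r$, and hence
$\|w_k\|\le2\sqrt{20}\,\alpha+20\mu r$. Thus $\|e_k+w_k\|\le35\alpha$.

Now let $R(u)=M_k(u)-f(y_k+u)$. For every $u\in\R^n$, AS.4, \eqref{taylor} and \eqref{rels} give
\begin{align*}
\|\nabla R(u)\|
&\le35\alpha+2\zeta(\|u\|+\|u\|^q)+\sigma\|u\|^q+22\mu\|u\|+(q+1)\sigma\|u\|^q\\
&\le35\alpha+(q+28)\,\sigma\max[r,\|u\|]^q.
\end{align*}
If $u$ lies on the segment $[s,s+d]$, then
$\sigma\max[r,\|u\|]^q\le\sigma(r+\|d\|)^q\le2^{q-1}(\alpha+\sigma\|d\|^q)$, so that
\begin{equation}\label{gradR}
\|\nabla R(u)\|\le(\kappa-2)(\alpha+\sigma\|d\|^q).
\end{equation}
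In the same way,
\begin{equation}\label{hessR}
\|\nabla^2R(s)\|\le3\zeta+\sigma r^{q-1}+22\mu+q(q+1)\sigma r^{q-1}\le(\kappa-1)\mu.
\end{equation}
Because $\nabla M_k(s)=0$ and $\nabla^2M_k(s)\succeq0$, the bounds \eqref{gradR} (with $d=0$) and
\eqref{hessR} imply that $\|\nabla f(y_K)\|\le(\kappa-2)\alpha$ and
$\lambda_{\min}[\nabla^2f(y_K)]\ge-(\kappa-1)\mu$. Then \eqref{test12} follows from AS.4. Finally,
$M_k(s+d)\ge M_k(s)$ and \eqref{gradR} yield
\[
f(y_K)-f(y_K+d)\le R(s+d)-R(s)\le(\kappa-2)\big(\alpha\|d\|+\sigma\|d\|^{q+1}\big).
\]
For $\|d\|\le1$, \eqref{taylor} and \eqref{decerr} show that $\barDT_{f,j}(y_K,d)$ exceeds the left-hand
side by at most $\sigma\|d\|^{j+1}+2\zeta\|d\|$. This gives \eqref{test3}.
\end{proof}

The evaluations spent on transport are also paid for by $W$.

\begin{lemma}\label{l:cost}
Let $U=W/(\mu r^2)$. A cycle uses at most $5(U+1)$ evaluations, including that at $y_0$.
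\end{lemma}

\begin{proof}
All steps but the last are longer than $r$, so $K\le U+1$. There are $K$ evaluations at
$y_0,\dots,y_{K-1}$ and $K-1$ transports, each costing at most $1+\|b-a\|/h$. At most $2^{-i}K$
transports have $h=2^{-i/4}r$, and they run along the displacements of distinct blocks of level $i$.
Since $\mu_i\ge2^{-i/4}\mu$, two applications of the Cauchy--Schwarz inequality bound the sum of all
ratios $\|b-a\|/h$ by
\[
\sum_{i<m}\frac{2^{i/4}}r\sqrt{2^{-i}KV_i}
\le\sum_{i<m}2^{-i/8}\sqrt{\frac{K\mu_iV_i}{\mu r^2}}\le\sqrt{7KU}.
\]
The total is at most $2K+\sqrt{7KU}\le5(U+1)$.
\end{proof}

\subsection{The complete \al{AR$q$TG} algorithm}

The full algorithm (adaptive regularization with transported gradients) alternates tests and cycles.
Since neither $L_f$ nor $\flow$ is known, it works in \emph{stages}, each with its own $\sigma$ and a
budget of evaluations.

\algo{a:main}{The \al{AR$q$TG} algorithm}{
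\vspace*{-4mm}
\begin{description}
\item[Step 0: Initialisation.] The point $x_0$, the order $q$, the tolerances $\epsilon$ and the noise
level $\vartheta_d$ are given. Set $\sigma=1$.
\item[Step 1: Start a stage.] Compute the quantities \eqref{params} and set $x=x_0$. If at any moment
this stage requires more than $41r^{-(q+1)}$ evaluations, abandon it, double $\sigma$ and restart Step~1.
\item[Step 2: Termination test.] Evaluate the derivatives at $x$. If $x$ passes the test
\eqref{test12}--\eqref{test3}, terminate with $\tilde x=x$.
\item[Step 3: Cycle.] Replace $x$ by \al{CYCLE}$(x)$ and go to Step 2.
\end{description}}

\begin{lemma}\label{l:stage}
A stage with $\sigma\ge\max[L_f,\,f(x_0)-\flow]$ terminates the algorithm within its budget.
\end{lemma}

\begin{proof}
Consider the stage without its budget, and recall that $\mu r^2=\sigma r^{q+1}$. If a cycle is followed
by a failed test, Lemmas~\ref{l:decrease} and \ref{l:progress} give $U\ge2$ and
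$f(y_0)-f(y_K)\ge W/4\ge\mu r^2/2$. By AS.3 there are finitely many such cycles, and by
Lemma~\ref{l:cost} each costs at most
\[
\frac{15}2U\le\frac{30\,(f(y_0)-f(y_K))}{\sigma r^{q+1}}
\]
evaluations. Unless $x_0$ passes the test, there is then a last cycle, starting at some point $z$. For
this cycle, \eqref{decrease} gives $W\le2(f(z)-\flow)+\mu$, so it costs at most
$10(f(z)-\flow)/(\sigma r^{q+1})+5r^{-2}+5$ evaluations. Adding one for the final test, the total is at
most $30(f(x_0)-\flow)/(\sigma r^{q+1})+11r^{-2}\le41r^{-(q+1)}$.
\end{proof}

\subsection{Evaluation complexity and optimality at termination}

We can now state the first main result.

\begin{theorem}\label{th:upper}
Suppose that AS.1--AS.4 hold and that $\epsilon\in(0,1]^q$. Let
$\sigma_*=2\max[1,L_f,f(x_0)-\flow]$ and $\kappa_A=5\sigma_*/\gamma$, and define
\[
\heps_1=\max[\epsilon_1,\kappa_A\vartheta_d],\qquad
\heps_2=\max\Big[\epsilon_2,\kappa_A\vartheta_d\log\frac1{\vartheta_d}\Big],\qquad
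\heps_j=\max[\epsilon_j,\kappa_A\vartheta_d^{1/j}]\quad(3\le j\le q).
\]
Then the \al{AR$q$TG} algorithm terminates after no evaluation of $f$ and at most
\begin{equation}\label{count}
82\,\sigma_*^3\,\kappa_A^{q+1}\,
\max\Big[\heps_1^{\,-\frac{q+1}q},\ \heps_2^{\,-\frac{q+1}{q-1}},\
\max_{3\le j\le q}\heps_j^{\,-\frac{j(q+1)}q}\Big]
\end{equation}
evaluations of its inexact derivatives. The returned point $\tilde x$ is a $q$-th order
$(\heps,\delta)$-approximate minimizer, with $\delta_1=\delta_2=1$ and $\delta_3,\dots,\delta_q$ as in
Lemma~\ref{l:test}. In particular,
\[
\|\nabla f(\tilde x)\|\le\heps_1\qquad\mbox{and}\qquad\lambda_{\min}[\nabla^2f(\tilde x)]\ge-\heps_2.
\]
If $q\ge3$, we also have $\phi_{f,j}^{\delta_q}(\tilde x)\le\heps_q\,\delta_q^j/j!$ for all $j=1,\dots,q$,
with the single radius $\delta_q$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:stage}, the algorithm terminates, and all its stages have $\sigma\le\sigma_*$. Since
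$\log(1/\vartheta_d)\ge1$, we have $3+2\log_2(\sigma/\vartheta_d)\le6\sigma\log(1/\vartheta_d)$. Using
also $1/\gamma\ge4(\kappa+2)$, we deduce from \eqref{params} that
\[
(\kappa+1)\alpha\le\heps_1,\qquad 3(\kappa+1)\beta\le\heps_2,\qquad
\frac{\sigma\delta_j}\gamma\le\max\Big[\epsilon_j,\frac{\sigma(3\vartheta_d)^{1/j}}\gamma\Big]\le\heps_j
\quad(j\ge3).
\]
The optimality claims then follow from Lemma~\ref{l:test} and \eqref{phi2}.

To count the evaluations, let $t_j=\heps_j/\kappa_A\le1$. As $\gamma/\sigma\ge1/\kappa_A$, the
definitions \eqref{params} give $\beta\ge t_2$ and $\alpha\ge\min[t_1,t_2,\min_{j\ge3}t_j^j]$ at every
stage. Hence
\[
r\ge\sigma^{-\frac1{q-1}}\min\Big[t_1^{\frac1q},\ t_2^{\frac1{q-1}},\ \min_{3\le j\le q}t_j^{\frac jq}\Big].
\]
The sum of $\sigma^{(q+1)/(q-1)}\le\sigma^3$ over the stages is at most $2\sigma_*^3$. Adding the budgets
$41r^{-(q+1)}$, and noting that no exponent in \eqref{count} exceeds $q+1$ in absolute value, we obtain
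\eqref{count}.
\end{proof}

Some comments are in order. First, if all tolerances are set to $\epsilon_{\min}$, the theorem gives the
single-radius conclusion of \cite{BGMT21} in $\calO(\epsilon_{\min}^{-(q+1)})$ evaluations under a weaker
condition than \eqref{old}. The level $\vartheta_f$ has disappeared for every $q$, and $\vartheta_d^{1/2}$
is replaced by $\vartheta_d\log(1/\vartheta_d)$ for $q=2$. If $\vartheta_f=\vartheta_d=10^{-15}$ and
constants are ignored, the second-order threshold thus moves from $10^{-5}$ to about $3\times10^{-14}$.
We have not tried to make the constants small.

Second, the noise costs nothing in the order of the bound. The count \eqref{count} has no logarithmic
term, and its orders are no worse than those known for regularization methods of degree $q$ whose
accuracy is fully controllable \cite{CGT20,GT21}. For $q=2$, its dependence on $\epsilon_1$ improves from
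the $\epsilon_1^{-2}$ of \cite{LiWright} to $\epsilon_1^{-3/2}$, which is optimal even with exact
derivatives \cite{CDHS20}.

Third, when \eqref{old} fails, the bound of \cite{BGMT21} may be smaller than \eqref{count}, but it then
counts the evaluations up to a stop at which \eqref{approxmin} need not hold. Also, our accuracy request
$\zeta$ is fixed within each stage, whereas that of \cite{BGMT21} is tightened only as needed.

\section{The Price of Determinism}\label{s:lower}

We now take $q=2$ and show that the logarithm in $\heps_2$ cannot be avoided, up to a factor
$\log\log(1/\vartheta_d)$. We construct fixed values of a ``function'', a ``gradient'' and a ``Hessian''
which exhibit no approximate minimizer anywhere. No genuine objective is close to them on the whole
space. However, on any set of points that is not exponentially large, some genuine objective is.

In this section and in the appendix, $x_k$ is the $k$-th component of $x$ and $\partial_k$ the
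corresponding partial derivative. Constants in $\calO(\cdot)$ are absolute, so that $B^{\calO(1)}$
denotes a quantity bounded by a fixed power of $B$. We will use the soft minimum
$\Psi=-\tau\log\sum_\omega e^{-p_\omega/\tau}$ of finitely many $C^3$ functions $p_\omega$, where $\tau>0$.
Let $\E$ and $\Cov$ refer to the probabilities $\pi_\omega$ proportional to $e^{-p_\omega(x)/\tau}$, and
let primes denote derivatives along a vector $v$. Direct differentiation gives
\begin{equation}\label{softmin}
\begin{gathered}
\nabla\Psi=\E[\nabla p],\qquad\nabla^2\Psi=\E[\nabla^2p]-\tau^{-1}\Cov[\nabla p],\\
\nabla^3\Psi[v]^3=\E[p''']-3\tau^{-1}\Cov[p',p'']+\tau^{-2}\E\big[(p'-\E[p'])^3\big].
\end{gathered}
\end{equation}

\subsection{Confining the approximate minimizers}

We say that $x\in\R^n$ \emph{has front} $t\in\{1,\dots,n\}$ if
\[
|x_k|\ge\tfrac52\ \mbox{ for }k<t,\qquad|x_t|\le\tfrac72,\qquad|x_k|\le\tfrac32\ \mbox{ for }k>t.
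\]
The first ingredient is a function whose approximate minimizers all have a front, along which there is
little positive curvature. The proof is given in the appendix.

\begin{lemma}\label{l:landscape}
For every $B\ge2$, there exist a dimension $n\le B^{\calO(1)}$ and a function $F\in C^3(\R^n)$ with the
following properties. The quantities $F(0)-\inf F$, $\sup\|\nabla^2F\|$ and $\sup\|\nabla^3F\|$ are at
most $B^{\calO(1)}$. If $\|\nabla F(x)\|\le B$ and $\nabla^2F(x)\succeq-BI$, then $x$ has a front $t$ such
that $\partial_t^2F(x)\le1$.
\end{lemma}

\subsection{Simulating curvature on a finite set}

Let $\Phi(u)=\sqrt{1+u^2}$, and note that $|\Phi'|\le1$, $0<\Phi''\le1$, and $\Phi''(u)\ge1/50$ for
$|u|\le7/2$. For $J\subseteq\{1,\dots,n\}$, set $\Phi_J(x)=\sum_{k\in J}\Phi(x_k)$. On a finite set, a
small function can have the Hessian of $\Phi_J$, up to a bounded matrix with a small diagonal.

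\begin{lemma}\label{l:block}
Let $S\subset\R^n$ be a nonempty set of at most $N$ points, with $N\ge3$. Let $J\ne\emptyset$ and
$\rho\ge1$, and set $H=\rho\log N$. There exists a $C^3$ function $h:\R^n\to[0,2H]$, whose first three
derivatives have norm $\calO(|J|^{3/2})$, such that for each $x\in S$
\[
h(x)\le H,\qquad\|\nabla h(x)\|^2\le2H,\qquad\nabla^2h(x)=\nabla^2\Phi_J(x)-C(x),
\]
where $C(x)$ vanishes outside $J\times J$, $0\preceq C(x)\preceq I$, and $C_{kk}(x)\le1/\rho$ for all $k$.
\end{lemma}

\begin{proof}
Write $z(y)=\nabla\Phi_J(y)$ and $a_y(u)=\Phi_J(y)+z(y)^T(u-y)+\frac12\|z(y)\|^2$, and define
\[
\Theta(u)=\rho\log\Big(\frac1N\sum_{y\in S}e^{a_y(u)/\rho}\Big),\qquad
Q(x)=\min_u\Big[\Theta(u)+\tfrac12\|u-x\|^2\Big].
\]
Then $\max_ya_y-H\le\Theta\le\max_ya_y$. As $\Phi_J$ is convex with a $1$-Lipschitz gradient,
\cite[Theorem~2.1.5]{Nest04} gives the inequality in
\[
a_y(x-z(x))+\tfrac12\|z(x)\|^2=\Phi_J(y)+z(y)^T(x-y)+\tfrac12\|z(x)-z(y)\|^2\le\Phi_J(x).
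\]
Taking $u=x-z(x)$ thus shows that $Q\le\Phi_J$ everywhere. For $x\in S$, we also have
$Q(x)\ge\min_u[a_x(u)+\frac12\|u-x\|^2]-H=\Phi_J(x)-H$.

The vectors $z(y)$ are supported on $J$ and have entries in $[-1,1]$. We may apply \eqref{softmin} to
$-\Theta$, and find that $\nabla^2\Theta=\rho^{-1}\Cov[z]$ is positive semidefinite, is supported on
$J\times J$ and has diagonal entries at most $1/\rho$. We also find that $\|\nabla\Theta\|\le|J|^{1/2}$
and $\|\nabla^3\Theta\|\le8|J|^{3/2}$. The minimizer $u(x)$ defining $Q$ solves $u+\nabla\Theta(u)=x$, so
it is a smooth and nonexpansive function of $x$, and
\[
\nabla Q(x)=\nabla\Theta(u(x)),\qquad C(x):=\nabla^2Q(x)=I-\big(I+\nabla^2\Theta(u(x))\big)^{-1}.
\]
Hence $0\preceq C(x)\preceq I$ and $C(x)\preceq\nabla^2\Theta(u(x))$, which gives the required properties
of $C$. Moreover $\|\nabla^3Q\|\le8|J|^{3/2}$, because inversion is nonexpansive on the matrices
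$\succeq I$.

The function $h_0=\Phi_J-Q$ is nonnegative and satisfies $\nabla^2h_0\preceq I$. Therefore
$0\le h_0(x-\nabla h_0(x))\le h_0(x)-\frac12\|\nabla h_0(x)\|^2$, so $h_0$ has all the properties required
on $S$. To make it bounded, fix a smooth $\theta:[0,\infty)\to[0,2]$ with bounded derivatives and with
$\theta(v)=v$ on $[0,1]$, and let $h=H\theta(h_0/H)$. On $S$, this changes neither the value nor the first
two derivatives. The global bounds follow from the chain rule, since $H\ge1$.
\end{proof}

We next superpose $m$ scales. At the front, the simulated curvatures add up, while the errors act on
nearly orthogonal subspaces and do not.

\begin{lemma}\label{l:hide}
There is an absolute constant $C_0\ge1$ for which the following holds. Let $m\ge1$, $A\ge2$ and $n\ge1$ be
integers, and let $T=A^m$. There exists a field of diagonal matrices $D(x)\succeq0$ on $\R^n$ such that
\begin{itemize}
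\item[(i)] $D_{tt}(x)\ge m/50$ whenever $x$ has front $t$;
\item[(ii)] for every nonempty set $S$ of at most $N$ points, where $N\ge3$ and $m^3\log N\le A$, there is
a nonnegative $P\in C^3(\R^n)$, bounded by $T^{\calO(1)}$ together with its first three derivatives, such
that
\begin{equation}\label{hide}
P(x)\le C_0T,\qquad\|\nabla P(x)\|\le C_0T,\qquad\|\nabla^2P(x)-D(x)\|\le C_0\qquad(x\in S).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Fix smooth functions $b,\chi:\R\to[0,1]$ such that $b(u)=0$ for $|u|\le3/2$, $b(u)=1$ for $|u|\ge5/2$,
$\chi(u)=1$ for $u\le1$ and $\chi(u)=0$ for $u\ge2$. For $i=1,\dots,m$ and each multiple $\ell$ of $A^i$
with $0\le\ell<n$, define
\[
J_{i,\ell}=\{\ell+1,\dots,\min[\ell+A^i,n]\},\quad
c_\ell(x)=\sum_{k\le\ell}(1-b(x_k))+\sum_{k>\ell}b(x_k),\quad
\chi_{i,\ell}(x)=\chi\Big(\frac{c_\ell(x)}{A^i}\Big),
\]
and let $D=\sum_{i,\ell}\chi_{i,\ell}\nabla^2\Phi_{J_{i,\ell}}$. Suppose that $x$ has front $t$. For each
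$i$, the block $J_{i,\ell}$ containing $t$ satisfies $c_\ell(x)\le t-\ell\le A^i$, so that
$\chi_{i,\ell}(x)=1$. Thus $D_{tt}(x)=m\Phi''(x_t)$, which proves (i).

Call $(i,\ell)$ \emph{active} at $x$ if $c_\ell(x)<2A^i$. If it is not, $\chi_{i,\ell}$ and its
derivatives vanish at $x$. Since $c_\ell+c_{\ell'}\ge|\ell-\ell'|$, at most four pairs are active at each
level $i$. The second and third derivatives of $c_\ell$ are diagonal, and hence have norm $\calO(1)$. As
$c_\ell\ge0$, it follows as for $h_0$ above that $\|\nabla c_\ell\|^2=\calO(c_\ell)$. Consequently,
\begin{equation}\label{chibounds}
\|\nabla\chi_{i,\ell}\|=\calO(A^{-i/2}),\qquad\|\nabla^2\chi_{i,\ell}\|=\calO(A^{-i}),\qquad
\|\nabla^3\chi_{i,\ell}\|=\calO(1).
\end{equation}

Given $S$, let $h_{i,\ell}$ and $C_{i,\ell}$ be provided by Lemma~\ref{l:block} for $J=J_{i,\ell}$ and
$\rho=mA^{i-1}$, so that $H\le A^i/m^2$. We set $P=\sum_{i,\ell}\chi_{i,\ell}h_{i,\ell}$. At most
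$4m\le4T$ terms are active at any point, and the global bounds follow. For $x\in S$, we have
\begin{equation}\label{hbounds}
h_{i,\ell}(x)\le A^i/m^2,\qquad\|\nabla h_{i,\ell}(x)\|\le\sqrt2\,A^{i/2}/m.
\end{equation}
With \eqref{chibounds} and $\sum_iA^i\le2T$, this gives the first two bounds in \eqref{hide}. Moreover,
at $x$,
\[
\nabla^2P-D=-\sum_{i,\ell}\chi_{i,\ell}C_{i,\ell}
+\sum_{i,\ell}\Big(\nabla\chi_{i,\ell}\nabla h_{i,\ell}^T+\nabla h_{i,\ell}\nabla\chi_{i,\ell}^T
+h_{i,\ell}\nabla^2\chi_{i,\ell}\Big).
\]
The second sum has at most $4m$ nonzero terms, each of norm $\calO(1/m)$ by \eqref{chibounds} and
\eqref{hbounds}. To bound the first, let $U_i$ be the union of the active blocks of levels $1,\dots,i$,
with $U_0=\emptyset$. Then $|U_i|\le8A^i$. Given a unit vector $v$, let $v^{(i)}$ and $v^{(<i)}$ be its
restrictions to $U_i\setminus U_{i-1}$ and to $U_{i-1}$. If $(i,\ell)$ is active, then $C_{i,\ell}$ is
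supported on $U_i\times U_i$. Bounding the norm of a positive semidefinite submatrix by its trace, we
obtain
\[
v^TC_{i,\ell}v\le2\,(v^{(i)})^TC_{i,\ell}v^{(i)}+2\,(v^{(<i)})^TC_{i,\ell}v^{(<i)}
\le2\|v^{(i)}\|^2+\frac{2|U_{i-1}|}{mA^{i-1}}\le2\|v^{(i)}\|^2+\frac{16}m.
\]
The vectors $v^{(i)}$ have disjoint supports. Summing over the active pairs therefore yields
$0\le\sum_{i,\ell}\chi_{i,\ell}\,v^TC_{i,\ell}v\le4(2+16)$, which completes the proof of \eqref{hide}.
\end{proof}

\subsection{A lower bound for all deterministic methods}

By a deterministic algorithm, we mean any rule that selects each evaluation point, and eventually an
output point, as a function of the values received so far. It may know the noise level and the problem
constants. An evaluation now returns a function value as well.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $\vartheta\in(0,\frac1{16}]$ and
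\begin{equation}\label{Gamma}
1\le\Gamma\le c\,\frac{\log(1/\vartheta)}{\log\log(1/\vartheta)}.
\end{equation}
Then there is a dimension $n\le1/\vartheta$ such that, for every deterministic algorithm on $\R^n$, one
can find
\begin{itemize}
\item a function $f$ satisfying AS.1--AS.3 with $q=2$, $L_f\le1$ and $f(0)-\flow\le1$, and
\item inexact values of $f$, $\nabla f$ and $\nabla^2f$, with errors at most $\vartheta$ at every point,
\end{itemize}
for which the algorithm, started at the origin, either makes more than $\exp(\vartheta^{-c/\Gamma})$
evaluations or returns a point $\tilde x$ which fails to satisfy
\begin{equation}\label{goal}
\|\nabla f(\tilde x)\|\le\Gamma\vartheta\qquad\mbox{and}\qquad
\lambda_{\min}[\nabla^2f(\tilde x)]\ge-\Gamma\vartheta.
\end{equation}
\end{theorem}

\begin{proof}
For any $T=A^m$, consider the function $F$ of Lemma~\ref{l:landscape} with $B=T^2$, and $G=F-P$ with $P$
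as in Lemma~\ref{l:hide}. These lemmas provide an absolute constant $C_1\ge1$ such that
\begin{equation}\label{polybounds}
\max\big[\,n,\ G(0)-\inf G,\ \sup\|\nabla^2G\|,\ T\sup\|\nabla^3G\|\,\big]\le T^{C_1}.
\end{equation}
We choose
\[
c=\frac1{1005\,C_0C_1},\quad Z=\vartheta^{-c/\Gamma},\quad m=\lceil200\,C_0\Gamma\rceil,\quad
A=\lfloor Z^5\rfloor,\quad N=\lfloor e^Z\rfloor+1.
\]
As $m\le201C_0\Gamma$, we have $T^{C_1}\le Z^{5mC_1}\le1/\vartheta$. Condition \eqref{Gamma} gives
$Z\ge\log(1/\vartheta)\ge e$ and $m\le201C_0c\log(1/\vartheta)\le Z$. Hence
$m^3\log N\le2Z^4\le Z^5-1\le A$, as required by Lemma~\ref{l:hide}.

Run the algorithm, answering an evaluation at $x$ with
\begin{equation}\label{answers}
\frac{\vartheta}{C_0T^2}F(Tx),\qquad\frac{\vartheta}{C_0T}\nabla F(Tx),\qquad
\frac{\vartheta}{C_0}\big(\nabla^2F(Tx)-D(Tx)\big).
\end{equation}
Interrupt it if it asks for more than $N-1$ evaluations. Let $S$ consist of the vectors $Tx$, where $x$
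ranges over the evaluated points and the output, if there is one. Then $|S|\le N$. With the corresponding
$P$, define
\[
f(x)=\frac{\vartheta}{C_0T^2}\,G(Tx).
\]
By \eqref{polybounds}, $n\le1/\vartheta$, $L_f\le1$ and $f(0)-\inf f\le1$. By \eqref{hide}, the values
\eqref{answers} are within $\vartheta$ of $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$ whenever $Tx\in S$. We
use them as the inexact values at those points, and use exact values elsewhere. Being deterministic, the
algorithm repeats the same run on this problem. If that run was interrupted, it makes more than $e^Z$
evaluations.

Otherwise, suppose that its output satisfies \eqref{goal}, and let $\xi=T\tilde x\in S$. Then
$\|\nabla G(\xi)\|\le C_0\Gamma T$ and $\nabla^2G(\xi)\succeq-C_0\Gamma I$. Using \eqref{hide},
$D\succeq0$ and $C_0(\Gamma+1)\le m\le T$, we find that
\[
\|\nabla F(\xi)\|\le C_0(\Gamma+1)T\le B,\qquad\nabla^2F(\xi)\succeq-C_0(\Gamma+1)I\succeq-BI.
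\]
By Lemma~\ref{l:landscape}, $\xi$ has a front $t$ with $\partial_t^2F(\xi)\le1$. Lemma~\ref{l:hide} then
gives
\[
\partial_t^2G(\xi)\le1-\frac m{50}+C_0\le1+C_0-4C_0\Gamma<-C_0\Gamma,
\]
which contradicts $\nabla^2G(\xi)\succeq-C_0\Gamma I$.
\end{proof}

In view of \eqref{phi2}, the theorem also applies to the computation of approximate minimizers in the
sense of \eqref{approxmin}, with any radii. If $\vartheta$ is small and $\Gamma$ equals half of the
right-hand side of \eqref{Gamma}, the lower bound is $\vartheta^{-\log(1/\vartheta)}$, which exceeds every
fixed power of $1/\vartheta$. Now set $\vartheta_f=\vartheta_d=\vartheta$. By Theorems~\ref{th:upper} and
\ref{th:lower}, the smallest second-order tolerance which a deterministic method can guarantee in all
dimensions with a number of evaluations polynomial in $1/\vartheta$ lies between constant multiples of
\[
\frac{\vartheta\log(1/\vartheta)}{\log\log(1/\vartheta)}\qquad\mbox{and}\qquad\vartheta\log(1/\vartheta).
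\]

The comparison with randomized methods is instructive. By \cite[Proposition~2.5 and
Theorem~2.6]{LiWright}, applied with gradient tolerance $3\vartheta$ and curvature tolerance
$9\vartheta/2$, random signs achieve \eqref{goal} with $\Gamma=6$ in $\calO(\vartheta^{-3})$ expected
evaluations. For small $\vartheta$, a deterministic method needs more than $\exp(\vartheta^{-c/6})$
evaluations for the same task.

\section{Conclusions and Perspectives}\label{s:concl}

The square-root dependence of second-order accuracy on the noise is not inherent in deterministic
minimization. Transporting one gradient along a binary tree reduces it to a linear dependence with a
logarithmic factor, at no cost in the order of the evaluation bound and without function values. For
methods limited to noisy derivatives of order at most two, an almost logarithmic factor is necessary.

Three questions remain open here. The first is the factor $\log\log(1/\vartheta_d)$ between our two
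bounds. The second is whether the logarithm can be removed when third derivatives are also known to within
$\vartheta_d$, a case that Theorem~\ref{th:lower} does not cover. The third is whether transported
gradients can be combined with inexact model minimization and with accuracy requests that adapt from step
to step.

\appendix
\section{Details of the proof of Lemma~\ref{l:landscape}}

We take a soft minimum of flat-bottomed wells placed along a binary tree. The wells rise slowly with the
depth, so that the leaves are hidden by one additional function.

\medskip\noindent{\bf Construction.}
Fix an even convex $C^3$ function $\psi:\R\to\R$, with bounded first three derivatives, such that
$\psi(u)=\max[0,|u|-1]^4$ for $|u|\le3/2$. Then $|\psi'(u)|\ge1/2$ for $|u|\ge3/2$. Hence there is an
absolute constant $C_\psi\ge1$ such that
\begin{equation}\label{psi}
0\le\psi''(u)\le C_\psi\min\big[1,|\psi'(u)|^{2/3}\big]\qquad(u\in\R).
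\end{equation}
Set
\[
\eta=(40\,C_\psi B)^{-2},\qquad n=\lceil50/\eta^2\rceil,\qquad\tau=\frac{\eta^2}{4(C_\psi+1)n}.
\]
For $t=1,\dots,n$, let $Y_t$ be the set of $y\in\R^n$ with $y_k\in\{-4,4\}$ for $k<t$, $y_t\in\{-2,0,2\}$
and $y_k=0$ for $k>t$. These sets are disjoint. Define
\[
p_y(x)=\eta t+\sum_{k=1}^n\psi(x_k-y_k)\quad(y\in Y_t),\qquad p_*(x)=\sqrt{1+\|x\|^2}.
\]
There are at most $3\cdot2^n$ of these functions. Let $\Psi$ be their soft minimum with parameter $\tau$,
and let $F=8B\Psi$.

We have $\Psi(0)\le p_0(0)=\eta$ and $\Psi\ge-\tau\log(3\cdot2^n)\ge-1$. Each $p_\omega$ has a gradient of
norm $\calO(\sqrt n)$, and second and third derivatives of norm $\calO(1)$. Since $n$ and $1/\tau$ are
$B^{\calO(1)}$, the global bounds of the lemma follow from \eqref{softmin}.

\medskip\noindent{\bf Selecting a well.}
Suppose that $\|\nabla F(x)\|\le B$ and $\nabla^2F(x)\succeq-BI$, so that $\|\nabla\Psi(x)\|\le1/8$ and
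$\nabla^2\Psi(x)\succeq-I$. As $\nabla^2p_\omega\preceq C_\psi I$ for all $\omega$, \eqref{softmin} gives
$\Cov[\nabla p]\preceq\tau(C_\psi+1)I$. Taking traces,
\begin{equation}\label{variance}
\E\big[\|\nabla p(x)-\nabla\Psi(x)\|^2\big]\le\eta^2/4.
\end{equation}
We claim that $\pi_*\le\eta^2$. If $\|x\|\ge1$, then
$\|\nabla p_*(x)-\nabla\Psi(x)\|\ge2^{-1/2}-1/8>1/2$, and the claim follows from \eqref{variance}. If
$\|x\|<1$, then $p_0(x)=\eta$ and $p_*(x)\ge1$, so that $\pi_*\le e^{-(1-\eta)/\tau}\le2\tau\le\eta^2$.

By \eqref{variance}, the indices $\omega$ with $\|\nabla p_\omega(x)-\nabla\Psi(x)\|>\eta$ have total
probability at most $1/4$. Those with $p_\omega(x)>\min_{\omega'}p_{\omega'}(x)+\eta$ have total
probability at most $3\cdot2^ne^{-\eta/\tau}\le3\cdot2^ne^{-8n}\le1/4$. There must therefore exist $t$ and
$y\in Y_t$ such that
\begin{equation}\label{well}
\|\nabla p_y(x)-\nabla\Psi(x)\|\le\eta\qquad\mbox{and}\qquad p_y(x)\le\min_\omega p_\omega(x)+\eta.
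\end{equation}
In particular $\|\nabla p_y(x)\|<1/2$, so that $|x_k-y_k|<3/2$ for all $k$. This shows that $x$ has
front~$t$.

\medskip\noindent{\bf Bounding the curvature at the front.}
Since $\|x\|\le\frac{11}2\sqrt n$, the second part of \eqref{well} gives
$\eta t\le p_*(x)+\eta\le7\sqrt n<\eta n$, and thus $t<n$. Suppose that $|x_t-y_t|>1$, and let $y'$ be
obtained from $y$ by moving its $t$-th component by $2$ towards $x_t$. Then $y'\in Y_t\cup Y_{t+1}$ and
$|x_t-y'_t|<1$, so that $p_{y'}(x)\le p_y(x)+\eta-\psi(x_t-y_t)$. With \eqref{well}, this yields
\[
\psi(x_t-y_t)\le2\eta,
\]
which also holds trivially if $|x_t-y_t|\le1$. Hence
$|\partial_tp_y(x)|=4\psi(x_t-y_t)^{3/4}\le4(2\eta)^{3/4}$. By \eqref{well} and \eqref{variance},
\[
\E\big[(\partial_tp(x))^2\big]\le\big(4(2\eta)^{3/4}+\eta\big)^2+\eta^2/4\le64\,\eta^{3/2}.
\]
Finally, \eqref{softmin}, \eqref{psi}, the bound $\partial_t^2p_*\le1$ and Jensen's inequality give
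\[
\partial_t^2\Psi(x)\le\E\big[\partial_t^2p(x)\big]
\le\pi_*+C_\psi\Big(\E\big[(\partial_tp(x))^2\big]\Big)^{1/3}\le5\,C_\psi\,\eta^{1/2}.
\]
Therefore $\partial_t^2F(x)\le40\,C_\psi B\,\eta^{1/2}=1$. \hfill$\Box$

\end{document}
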